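\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\vq}{\bm{q}}
\newcommand{\vk}{\bm{k}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bn}[1]{\|#1\|_{[\beta]}}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Uniformly Convex Banach Kernels Can Be\\ Almost Maximally Far from Dot Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

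\begin{document}
\maketitle

\begin{abstract}
Dot-product attention can approximate the kernels of reproducing kernel Banach spaces, but the approximation theorem behind this statement does not bound the dimension of the attention head.
We determine the worst-case dimension from the geometry of the feature space.
For a space of type $p$ and cotype $q$, dimension about $N^{2(1/p-1/q)}$ suffices on $N$ tokens.
We prove that this exponent, capped at its trivial value $1$, is optimal for all $1<p<2<q<\infty$.
In particular, a single uniformly convex and uniformly smooth feature space requires dimension $N^{1-O(\eps^2)}$ at accuracy $\eps$, whereas reflexive $L_p$ spaces require only $O_\eps(\log N)$.
The proof rests on a new factorization theorem: every kernel whose $m\times m$ blocks show a power of cancellation has bounded features in a uniformly convex space.
Applied to random matrices, it gives a uniformly convex Banach space with $n$-dimensional subspaces at distance at least $c\sqrt{n/\log n}$ from Euclidean space.
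This answers negatively the longstanding question of whether nontrivial type improves John's bound $\sqrt n$ by a power of $n$.
\end{abstract}

\section{Introduction}
The Transformer \citep{vaswani} compares two tokens by taking the dot product of a query vector and a key vector.
\citet{wright} interpreted this operation as a kernel machine on a pair of reproducing kernel Banach spaces (RKBS's).
They argued that Banach spaces are a better setting for deep attention models than Hilbert spaces.
They also proved a universal approximation theorem, and concluded that a dot product of learned queries and keys can stand in for the kernel of any such pair.

There is a tension between these two points.
A dot product is a Euclidean object, so if it imitates Banach kernels cheaply, the Banach setting adds little.
The approximation theorem is proved by the Stone--Weierstrass theorem and does not say what the imitation costs.
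Without an assumption on the feature space the cost is maximal, since every bounded kernel has bounded features in $\ell_1$ and $\ell_\infty$.
Learning theory in RKBS's, however, assumes convexity and smoothness of the norm, often in their uniform versions \citep{zhang2009,xuye}.
The question is whether this good geometry brings a Banach kernel within reach of a small attention head.

We show that in the worst case it barely helps.
Let the feature space have type $p$ and cotype $q$, and put
\[
\beta=\frac1p-\frac1q .
\]
For $\beta<1/2$, the worst-case head dimension for $N$ tokens and accuracy $\eps$ is $\min\{N,\eps^{-2}N^{2\beta}\}$, up to one logarithm.
For $\beta\ge1/2$, its exponent in $N$ tends to $1$ as $\eps\to0$.
The lower bounds hold in uniformly convex and uniformly smooth spaces.

The result has consequences beyond attention.
Every $n$-dimensional normed space is within distance $\sqrt n$ of Euclidean space \citep{john}.
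For subspaces of a fixed space of nontrivial type, the distance is $o(\sqrt n)$ \citep{mw}.
Whether it must be $O(n^{\alpha})$ for some $\alpha<1/2$ is an old problem in the local theory of Banach spaces \citep[see][]{tj,lms}, and to our knowledge it has remained open.
We show that the answer is no, already for a uniformly convex space of type $4/3$ and cotype $4$.

Section~\ref{sec:background} reviews attention and the Banach space geometry that we need.
Section~\ref{sec:defs} defines the head dimension of a feature space, and Section~\ref{sec:upper} gives upper bounds for it.
Section~\ref{sec:main} states the factorization theorem and the lower bounds.
Section~\ref{sec:john} treats the distance to Euclidean space, and Section~\ref{sec:conclusion} lists what remains open.
The proofs are in the appendices.
Throughout, logarithms are natural, and $c,C$ are positive constants that may depend on $p$, $q$ and the feature space.

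\section{Background and Related Work}\label{sec:background}
\subsection{Dot-Product Attention and Its Dimension}
A head of dimension $d$ assigns a query $\vq_i\in\R^d$ to each target token $i$ and a key $\vk_j\in\R^d$ to each source token $j$.
Its logits and attention weights are
\[
a_{ij}=\vq_i\cdot\vk_j,\qquad \alpha_{ij}=\frac{\exp(a_{ij})}{\sum_{j'}\exp(a_{ij'})}.
\]
We absorb the usual scaling into the queries.
We let queries and keys be arbitrary functions of their tokens, so our lower bounds do not depend on the networks that compute them.

Small head dimension is known to limit what attention can express \citep{bhojanapalli,sanford,amsel}.
Those results concern arbitrary attention patterns or particular tasks, such as sparse averaging and nearest-neighbor search.
A related literature shows that simple concept classes can need Euclidean embeddings of large dimension \citep{bes,amy}.
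We use its counting method, which goes back to \citet{afr}.
The new difficulty here is to show that the hard matrices have bounded features in one Banach space with good geometry.

\subsection{Geometry of Banach Feature Spaces}
\subsubsection{Type, cotype and distance to Euclidean space}
Let $\xi_i$ be independent uniform signs.
A Banach space $\F$ has \emph{type} $p\in[1,2]$ if the right-hand inequality below holds for all finite families $(u_i)$ in $\F$, and \emph{cotype} $q\in[2,\infty)$ if the left-hand one does:
\[
c\Big(\sum_i\|u_i\|^q\Big)^{1/q}\le\Big(\E\Big\|\sum_i\xi_iu_i\Big\|^2\Big)^{1/2}\le C\Big(\sum_i\|u_i\|^p\Big)^{1/p}.
\]
Type $p>1$ is called nontrivial.
For $1<r<\infty$, the space $\ell_r$ has type $\min\{r,2\}$ and cotype $\max\{r,2\}$.
A space is \emph{uniformly convex} if, for each $\eps>0$, midpoints of unit vectors at distance at least $\eps$ have norm bounded away from $1$.
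It is \emph{uniformly smooth} if its dual is uniformly convex.
Either property implies reflexivity, nontrivial type and finite cotype.

Write
\[
D_n(\F)=\sup_{E\subseteq\F,\ 1\le\dim E\le n}\ \inf\big\{\|T\|\,\|T^{-1}\| : T:E\to\ell_2^{\dim E}\text{ invertible}\big\}.
\]
John's theorem gives $D_n(\F)\le\sqrt n$.
If $\F$ has type $p$ and cotype $q$, then
\begin{equation}\label{eq:krt}
D_n(\F)\le Cn^{1/p-1/q}
\end{equation}
\citep{krt,tj}.
This improves on John's bound only when $\beta<1/2$.
Classical spaces do much better.
For example, $D_n(L_r)\le n^{|1/r-1/2|}$ \citep{lewis}, which is a power saving for every $1<r<\infty$.
A power saving in $D_n$ is also the hypothesis of the rigidity theorems of \citet{lms}.

\citet{pisier2010} introduced another measure of closeness to Hilbert space.
Let $\Delta_\F(\delta)$ be the supremum of the norms on $\ell_2^n(\F)$ of square matrices $T$, of any size $n$, with $\|T\|_\op\le\delta$ and $\|(|T_{ij}|)\|_\op\le1$.
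The space is \emph{uniformly curved} if $\Delta_\F(\delta)\to0$ as $\delta\to0$.
Examples are $L_r$ and the Schatten classes $S_r$ for $1<r<\infty$, together with their subspaces, quotients and finite direct sums.
Uniformly convex spaces can be far less regular than these: a recent preprint uses expanders to construct one whose sphere does not embed uniformly in Hilbert space \citep{sphere}.
Our concern is the linear quantity $D_n$ and its rate of growth.

\subsubsection{Twisted sums}
A \emph{twisted sum} of Banach spaces $Y$ and $Z$ is a space with a subspace isomorphic to $Y$ and corresponding quotient isomorphic to $Z$.
\citet{elp} and \citet{kp} showed that it can differ from $Y\oplus Z$ even for Hilbert spaces, and that such spaces arise from nonlinear maps $Z\to Y$ that are almost additive.
We use their framework with a new map.
The use of random matrices to build extremal normed spaces goes back to \citet{gluskin}.

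\section{The head dimension of a Banach feature space}\label{sec:defs}
We use the feature-map description of RKBS's \citep{xuye,wright}.

\begin{definition}[\textbf{RKBS pair}]\label{def:rkbs}
Let $\X,\Y$ be countable sets and $\F$ a reflexive real Banach space.
Let $\Phi:\X\to\F$ and $\Psi:\Y\to\F^*$ have ranges with dense linear spans.
The function spaces
\[
\B_\X=\{\ip{\Phi(\cdot)}{\psi}:\psi\in\F^*\},\qquad \B_\Y=\{\ip{u}{\Psi(\cdot)}:u\in\F\},
\]
normed by $\|\psi\|$ and $\|u\|$ and paired by $\ip u\psi$, form an RKBS pair.
Its \emph{feature space} is $\F$ and its \emph{reproducing kernel} is $\K(x,y)=\ip{\Phi(x)}{\Psi(y)}$.
\end{definition}

\begin{definition}[\textbf{Head dimension}]
For $N\ge2$ and $0<\eps<1$, let $d_\F(N,\eps)$ be the least $d$ with the following property.
For all $u_1,\dots,u_N$ in the unit ball of $\F$ and $\psi_1,\dots,\psi_N$ in the unit ball of $\F^*$, there are $\vq_i,\vk_j\in\R^d$ with
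\[
|\vq_i\cdot\vk_j-\ip{u_i}{\psi_j}|\le\eps\qquad\text{for all }i,j.
\]
\end{definition}

\begin{remark}
This is the dimension left unspecified in Theorem~2 of \citet{wright}, for the worst kernel on $N$ targets and $N$ sources with features of norm at most one.
One-hot keys show that $d_\F(N,\eps)\le N$.
\end{remark}

\begin{remark}
It makes little difference whether one approximates logits or weights.
Logits within $\eps$ give weights within a factor $e^{2\eps}$.
Conversely, weights within a factor $e^{\eps}$ give logits within $\eps$ after a constant is added to each row, which costs one dimension.
\end{remark}

\section{Banach Kernels as Dot Products}\label{sec:upper}
We first record what can be achieved. These bounds follow from known tools.

\begin{proposition}\label{prop:upper}
Let $\F$ be a Banach space, $N\ge2$ and $0<\eps<1$.
\begin{enumerate}
\item[(a)] If $\F$ is uniformly curved, then $d_\F(N,\eps)\le C_\eps\log N$.
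\item[(b)] If $\F$ has type $p$ and cotype $q$, then $d_\F(N,\eps)\le C\eps^{-2}N^{2\beta}\log N$.
\item[(c)] If $\F$ is uniformly convex, then $d_\F(N,\eps)\le C\eps^{-3}N^{1-c\eps^r}\log^2N$ for some $r=r(\F)<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
Part (a) is a dual form of Pisier's definition.
It says that for the classical feature spaces a small dot-product head does reproduce every Banach kernel.
This includes $\ell_q\oplus\ell_p$ for all $1<p<2<q<\infty$.
The classical examples therefore suggest that (b) and (c) are very wasteful.
The next section shows that they are not.
\end{remark}

\section{Random kernels as Banach kernels}\label{sec:main}
\subsection{Block cancellation and a factorization theorem}
Call a function \emph{$m$-sparse} if it has at most $m$ nonzero values.

\begin{definition}[\textbf{Block norm}]
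For $0<\beta<1$ and $\K:\X\times\Y\to\R$, let $\bn\K$ be the least $K\in[0,\infty]$ such that
\[
\Big|\sum_{x,y}a(x)b(y)\K(x,y)\Big|\le Km^{1+\beta}
\]
for all $m\ge1$ and all $m$-sparse $a:\X\to[-1,1]$ and $b:\Y\to[-1,1]$.
\end{definition}

A bounded kernel satisfies such an inequality with $m^2$ on the right.
A finite block norm asks for a power saving, and only for pairs $a,b$ with a common bound on their sparsity.

\begin{theorem}\label{thm:factor}
Let $1<p<2<q<\infty$ and $\beta=1/p-1/q$.
Every kernel on countable sets with $\bn\K<\infty$ is the reproducing kernel of an RKBS pair with bounded feature maps, whose feature space is uniformly convex, uniformly smooth, of type $p$ and of cotype $q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:factor}.
\end{proof}

The idea is as follows.
Apply the kernel to an $m$-sparse vector with entries of size at most one.
The result is bounded by $\bn\K\,m^\beta$ except at fewer than $m$ points, which we call its outliers.
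Keeping only the outliers is a nonlinear operation.
Its failure to be additive involves $O(m)$ entries of size $O(m^\beta)$, and so has $\ell_q$ norm $O(m^{\beta+1/q})=O(m^{1/p})$.
This is the $\ell_p$ norm of a flat $m$-sparse input.
The outlier map is therefore almost additive from $\ell_p$ to $\ell_q$, and it defines a twisted sum through which the kernel factors.

\subsection{Lower bounds for universal approximation}
Random sign matrices have small block norm and no good approximation of low rank.
Theorem~\ref{thm:factor} lets us place all of them in one space.

\begin{theorem}\label{thm:head}
Let $1<p<2<q<\infty$ and $\beta=1/p-1/q$.
There are $\eps_0>0$ and a separable, uniformly convex, uniformly smooth Banach space $\F=\F_{p,q}$ of type $p$ and cotype $q$ such that the following hold for all $N\ge2$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] If $\beta<1/2$, then $d_\F(N,\eps)\ge c\min\{N,\ \eps^{-2}N^{2\beta}\}$.
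\item[(b)] If $\beta\ge1/2$, then $d_\F(N,\eps)\ge cN^{1-C\eps^{1/(1-\beta)}}$.
\item[(c)] For $N\ge N_0(p,q)$ there is an $N\times N$ kernel $\K$, with features in the unit balls of $\F$ and $\F^*$, such that every head satisfying
\[
\vq_i\cdot\vk_j>\vq_i\cdot\vk_{j'}\quad\text{whenever}\quad\K(i,j)\ge\K(i,j')+2\eps
\]
has dimension at least $cN^{2\beta}$ if $\beta<1/2$, and at least $cN^{1-C\eps^{1/(1-\beta)}}$ if $\beta\ge1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Together with Proposition~\ref{prop:upper}(b), this determines the worst exponent among spaces of type $p$ and cotype $q$:
\[
\max_{\F}\ \lim_{\eps\to0}\ \limsup_{N\to\infty}\frac{\log d_\F(N,\eps)}{\log N}=\min\Big\{1,\ \frac2p-\frac2q\Big\}.
\]

\begin{remark}
For $p=4/3$ and $q=4$ the lower bound is $cN^{1-C\eps^2}$.
At accuracy $1/\sqrt{\log N}$, one-hot keys are then optimal up to a constant factor.
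By Proposition~\ref{prop:upper}(c), a deficit in the exponent that is polynomial in $\eps$ is unavoidable in any uniformly convex space.
\end{remark}

\begin{remark}
Part (c) uses only the order of the logits within each row.
It is therefore unaffected by the softmax temperature, or by replacing the kernel with any strictly increasing function of it.
\end{remark}

\section{Does nontrivial type improve John's bound by a power?}\label{sec:john}
A bound $D_n(\F)=O(n^\alpha)$ with $\alpha<1/2$ would give heads of dimension $O_\eps(N^{2\alpha}\log N)$, contradicting Theorem~\ref{thm:head}(b) when $\beta\ge1/2$.
A direct computation gives more.

\begin{theorem}\label{thm:john}
The space $\F=\F_{p,q}$ has the following properties for all $n\ge2$.
\begin{enumerate}
\item[(a)] If $\beta<1/2$, then $cn^\beta\le D_n(\F)\le Cn^\beta$.
\item[(b)] If $\beta\ge1/2$, then $D_n(\F)\ge c\sqrt n/(\log n)^{1-\beta}$.
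\item[(c)] If $\beta\ge1/2$, there is a nuclear operator on $\F$ whose eigenvalue sequence lies in no $\ell_s$ with $0<s<2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Thus, for $1<p<2<q<\infty$, type $p$ and cotype $q$ force a power saving over John's bound if and only if $1/p-1/q<1/2$.
In that range \eqref{eq:krt} is sharp up to its constant.

\begin{remark}
Part (c) limits any analogue of Mercer's theorem for RKBS's.
Here \emph{nuclear} means an absolutely convergent sum of rank-one operators.
The eigenvalues in the proof are those of a bounded symmetric kernel on a finite measure space.
For any such kernel they are square summable, and for a kernel with bounded Hilbert features they are absolutely summable.
Uniformly convex features guarantee no exponent below $2$.
\end{remark}

\begin{remark}
Hadamard matrices could not be used in place of random ones.
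By the vector-valued Hausdorff--Young inequality of \citet{bourgain}, the $N\times N$ Walsh matrix needs features of norm $N^{c}$ in any space of nontrivial type.
This agrees with Theorem~\ref{thm:factor}, because that matrix has constant blocks of side about $\sqrt N$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Dot-product attention reproduces kernels on the classical Banach feature spaces with logarithmic head dimension.
That efficiency does not follow from convexity and smoothness, even in their uniform versions.
Type and cotype guarantee the exponent $\min\{1,2/p-2/q\}$ and nothing better.
The reason is that a power of cancellation in square blocks already gives a kernel uniformly convex features.

The lower bounds are worst-case statements about a single head, and the hard kernels are random.
We leave open
(1) whether the factor $\log N$ between Proposition~\ref{prop:upper}(b) and Theorem~\ref{thm:head}(a) is needed,
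(2) the optimal power of the logarithm in Theorem~\ref{thm:john}(b), and
(3) an explicit construction of kernels that attain these bounds.
We have also not treated the endpoints $p=2$ and $q=2$.

\begin{thebibliography}{99}
\bibitem[Alon et~al.(1985)]{afr} N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.
\bibitem[Alon et~al.(2016)]{amy} N.~Alon, S.~Moran, and A.~Yehudayoff. Sign rank versus VC dimension. In \emph{COLT}, 2016.
\bibitem[Amsel et~al.(2024)]{amsel} N.~Amsel, G.~Yehudai, and J.~Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
\bibitem[arXiv:2612.22918(2026)]{sphere} A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space. Preprint, arXiv:2612.22918, 2026.
\bibitem[Asplund(1967)]{asplund} E.~Asplund. Averaged norms. \emph{Israel J. Math.}, 5:227--233, 1967.
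\bibitem[Ben-David et~al.(2002)]{bes} S.~Ben-David, N.~Eiron, and H.~U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{JMLR}, 3:441--461, 2002.
\bibitem[Bhojanapalli et~al.(2020)]{bhojanapalli} S.~Bhojanapalli, C.~Yun, A.~S. Rawat, S.~Reddi, and S.~Kumar. Low-rank bottleneck in multi-head attention models. In \emph{ICML}, 2020.
\bibitem[Bourgain(1982)]{bourgain} J.~Bourgain. A Hausdorff--Young inequality for B-convex Banach spaces. \emph{Pacific J. Math.}, 101:255--262, 1982.
\bibitem[de~Laat et~al.(2016)]{lms} T.~de~Laat, M.~Mimura, and M.~de~la Salle. On strong property (T) and fixed point properties for Lie groups. \emph{Ann. Inst. Fourier}, 66:1859--1893, 2016.
\bibitem[Enflo(1972)]{enflo} P.~Enflo. Banach spaces which can be given an equivalent uniformly convex norm. \emph{Israel J. Math.}, 13:281--288, 1972.
\bibitem[Enflo et~al.(1975)]{elp} P.~Enflo, J.~Lindenstrauss, and G.~Pisier. On the ``three space problem''. \emph{Math. Scand.}, 36:199--210, 1975.
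\bibitem[Gluskin(1981)]{gluskin} E.~D. Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. \emph{Funct. Anal. Appl.}, 15:57--58, 1981.
\bibitem[Jawerth et~al.(1986)]{jrw} B.~Jawerth, R.~Rochberg, and G.~Weiss. Commutator and other second order estimates in real interpolation theory. \emph{Ark. Mat.}, 24:191--219, 1986.
\bibitem[John(1948)]{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204, 1948.
\bibitem[Johnson and Lindenstrauss(1984)]{jl} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26:189--206, 1984.
\bibitem[Kalton(1978)]{kalton78} N.~J. Kalton. The three space problem for locally bounded F-spaces. \emph{Compositio Math.}, 37:243--276, 1978.
\bibitem[Kalton(1981)]{kalton81} N.~J. Kalton. Convexity, type and the three space problem. \emph{Studia Math.}, 69:247--287, 1981.
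\bibitem[Kalton and Peck(1979)]{kp} N.~J. Kalton and N.~T. Peck. Twisted sums of sequence spaces and the three space problem. \emph{Trans. Amer. Math. Soc.}, 255:1--30, 1979.
\bibitem[K\"onig et~al.(1980)]{krt} H.~K\"onig, J.~R. Retherford, and N.~Tomczak-Jaegermann. On the eigenvalues of $(p,2)$-summing operators and constants associated with normed spaces. \emph{J. Funct. Anal.}, 37:88--126, 1980.
\bibitem[Lewis(1978)]{lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63:207--212, 1978.
\bibitem[Milman and Wolfson(1978)]{mw} V.~D. Milman and H.~Wolfson. Minkowski spaces with extremal distance from the Euclidean space. \emph{Israel J. Math.}, 29:113--131, 1978.
\bibitem[Pisier(1975)]{pisier75} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.
\bibitem[Pisier(2010)]{pisier2010} G.~Pisier. Complex interpolation between Hilbert, Banach and operator spaces. \emph{Mem. Amer. Math. Soc.}, 208(978), 2010. arXiv:0802.0476.
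\bibitem[Sanford et~al.(2023)]{sanford} C.~Sanford, D.~Hsu, and M.~Telgarsky. Representational strengths and limitations of transformers. In \emph{NeurIPS}, 2023.
\bibitem[Seginer(2000)]{seginer} Y.~Seginer. The expected norm of random matrices. \emph{Combin. Probab. Comput.}, 9:149--166, 2000.
\bibitem[Tomczak-Jaegermann(1989)]{tj} N.~Tomczak-Jaegermann. \emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}. Longman, 1989.
\bibitem[Vaswani et~al.(2017)]{vaswani} A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, \L.~Kaiser, and I.~Polosukhin. Attention is all you need. In \emph{NeurIPS}, 2017.
\bibitem[Warren(1968)]{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\bibitem[Wright and Gonzalez(2021)]{wright} M.~A. Wright and J.~E. Gonzalez. Transformers are deep infinite-dimensional non-Mercer binary kernel machines. arXiv:2106.01506, 2021.
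\bibitem[Xu and Ye(2019)]{xuye} Y.~Xu and Q.~Ye. Generalized Mercer kernels and reproducing kernel Banach spaces. \emph{Mem. Amer. Math. Soc.}, 258(1243), 2019.
\bibitem[Zhang et~al.(2009)]{zhang2009} H.~Zhang, Y.~Xu, and J.~Zhang. Reproducing kernel Banach spaces for machine learning. \emph{JMLR}, 10:2741--2775, 2009.
\bibitem[Zhang(2002)]{tzhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR}, 2:527--550, 2002.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:factor}}\label{app:factor}
\subsection{Preliminaries}
A Banach space is \emph{superreflexive} if it has an equivalent uniformly convex norm.
We use three published results.

\begin{lemma}\label{lem:cited}
\begin{enumerate}
\item[(i)] \textnormal{\citep{kalton78,kp}} Let $Y,Z$ be Banach spaces of nontrivial type and $Z_0\subseteq Z$ a dense subspace.
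Let $\Omega:Z_0\to Y$ satisfy $\Omega(ta)=t\Omega(a)$ for all real $t$, and
\[
\|\Omega(a+a')-\Omega(a)-\Omega(a')\|\le C(\|a\|+\|a'\|).
\]
Then $(b,a)\mapsto\|b-\Omega(a)\|+\|a\|$ is equivalent to a norm on $Y\times Z_0$.
\item[(ii)] \textnormal{\citep{elp}} If a closed subspace $Y$ of a Banach space $X$ and the quotient $X/Y$ are superreflexive, then so is $X$.
\item[(iii)] \textnormal{\citep{enflo,asplund}} A superreflexive space has an equivalent norm that is both uniformly convex and uniformly smooth.
\end{enumerate}
\end{lemma}

The next lemma belongs to the three-space theory of \citet{elp} and \citet{kalton81}. We include a proof.

\begin{lemma}\label{lem:type}
If a closed subspace $Y\subseteq X$ has type $2$ and $X/Y$ has type $p\in(1,2)$, then $X$ has type $p$.
\end{lemma}
\begin{proof}
Let $T_Y$ and $T_{X/Y}$ be the given type constants.
Let $T_n<\infty$ be the best type $p$ constant of $X$ for families of at most $n$ vectors.
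Fix an integer $k$ with $3T_Yk^{1/2-1/p}\le1/2$, and take $u_1,\dots,u_n$ with $\sum_i\|u_i\|^p=1$.

Fewer than $k$ indices have $\|u_i\|^p>1/k$, and they contribute at most $k$ to $\|\sum_i\xi_iu_i\|$.
Partition the others into groups $g$ of mass $\mu_g=\sum_{i\in g}\|u_i\|^p\le1/k$, merging groups for as long as this is possible.
All but at most one group then have mass above $1/(2k)$, so there are at most $2k$ groups.
Put $S_g=\sum_{i\in g}\xi_iu_i$.

Let $\pi$ be the quotient map, and choose an odd map $\Lambda:X/Y\to X$ with $\pi\Lambda z=z$ and $\|\Lambda z\|\le2\|z\|$.
The vectors $R_g=S_g-\Lambda\pi S_g$ lie in $Y$, are independent and symmetric, and satisfy $\|R_g\|\le3\|S_g\|$.
Hence
\[
\Big\|\sum_gR_g\Big\|_{L_2}\le3T_YT_n\Big(\sum_g\mu_g^{2/p}\Big)^{1/2}\le3T_YT_nk^{1/2-1/p}\le\frac{T_n}2.
\]
The triangle inequality gives $\|\sum_g\Lambda\pi S_g\|_{L_2}\le4kT_{X/Y}$.
Thus $T_n\le k+4kT_{X/Y}+T_n/2$, which bounds $T_n$ independently of $n$.
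\end{proof}

\subsection{The outlier map}
By scaling, assume $\bn\K\le1$.
Let $c_{00}(\X)$ be the space of finitely supported functions on $\X$.
For $a\in c_{00}(\X)$ write $(\K a)(y)=\sum_xa(x)\K(x,y)$.
The hypothesis is used only through the following fact:
\begin{equation}\label{eq:few}
\text{if $a$ is $m$-sparse, then }\#\{y:|(\K a)(y)|>m^\beta\|a\|_\infty\}<m.
\end{equation}
Indeed, suppose there were $m$ such points.
Taking $b$ equal to the sign of $\K a$ on them, and zero elsewhere, would give $\sum_yb(y)(\K a)(y)>m^{1+\beta}\|a\|_\infty$.

List the support of $a\in c_{00}(\X)$ in order of decreasing $|a(x)|$, breaking ties by a fixed order on $\X$.
Write $a^*(r)$ for the $r$th largest absolute value, taken to be zero beyond the support.
For $k\ge0$, let $a_k$ be the restriction of $a$ to positions $2^k,\dots,2^{k+1}-1$ of the list.
Then $a=\sum_ka_k$, each $a_k$ is $2^k$-sparse, and $\|a_k\|_\infty=a^*(2^k)$.
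Since $a^*$ is nonincreasing,
\begin{equation}\label{eq:dyadic}
\|a_k\|_\infty\le2^{-k/p}\|a\|_p,\qquad\sum_{k\ge0}2^k\|a_k\|_\infty^p\le2\|a\|_p^p.
\end{equation}
Define functions on $\Y$ by
\[
\omega_k(a)=(\K a_k)\cdot\mathbf 1\big\{|\K a_k|>2^{k\beta}\|a_k\|_\infty\big\},\qquad\Omega(a)=\sum_{k\ge0}\omega_k(a).
\]
By \eqref{eq:few}, $\omega_k(a)$ is $2^k$-sparse, so $\Omega(a)$ has finite support.
By construction,
\begin{equation}\label{eq:level}
\|\K a_k-\omega_k(a)\|_\infty\le2^{k\beta}\|a_k\|_\infty .
\end{equation}
Multiplying $a$ by a nonzero scalar does not change the list, so $\Omega(ta)=t\Omega(a)$ for all real $t$.

\begin{lemma}\label{lem:omega}
Put $C_q=(1-2^{-1/q})^{-1}$. For all $a,a'\in c_{00}(\X)$,
\begin{align}
\|\K a-\Omega(a)\|_\infty&\le C_q\|a\|_p,\label{eq:close}\\
\|\Omega(a+a')-\Omega(a)-\Omega(a')\|_q&\le64\,C_q(\|a\|_p+\|a'\|_p).\label{eq:quasi}
\end{align}
\end{lemma}
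\begin{proof}
Sum \eqref{eq:level} over $k$, using \eqref{eq:dyadic} and $\beta-1/p=-1/q$. This gives \eqref{eq:close}.

For \eqref{eq:quasi} we use a device from commutator estimates in real interpolation \citep{jrw}: when a series sums to zero, each tail is also the negative of a partial sum.
Put $a^{(1)}=a$, $a^{(2)}=a'$ and $a^{(3)}=-a-a'$, and define
\[
v_k=\sum_{i=1}^3a^{(i)}_k,\qquad w_k=\sum_{i=1}^3\omega_k(a^{(i)}),\qquad\lambda_k=\sum_{i=1}^3\|a^{(i)}_k\|_\infty,\qquad\tau_J=\sum_{k\ge J}2^{k\beta}\lambda_k.
\]
Both $v_k$ and $w_k$ are $3\cdot2^k$-sparse. Moreover,
\[
\sum_kv_k=0,\qquad\|v_k\|_\infty\le\lambda_k,\qquad\|w_k-\K v_k\|_\infty\le2^{k\beta}\lambda_k.
\]
We must bound the $\ell_q$ norm of $W=\sum_kw_k=\Omega(a)+\Omega(a')-\Omega(a+a')$.

Fix $J\ge0$ and let
\[
h_J=\sum_{k\ge J}v_k=-\sum_{k<J}v_k.
\]
The first expression gives $\|h_J\|_\infty\le\sum_{k\ge J}\lambda_k$, and the second shows that $h_J$ is $3\cdot2^J$-sparse.
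Now write
\begin{equation}\label{eq:three}
W=\sum_{k<J}w_k+\K h_J+\sum_{k\ge J}(w_k-\K v_k).
\end{equation}
The first term is nonzero at fewer than $3\cdot2^J$ points.
By \eqref{eq:few}, the second is bounded in absolute value by $(3\cdot2^J)^\beta\|h_J\|_\infty\le3\tau_J$, except at fewer than $3\cdot2^J$ points.
The third is bounded by $\tau_J$ everywhere.
Therefore
\[
W^*(r)\le4\tau_J\qquad\text{for all }r\ge6\cdot2^J.
\]
When $J=0$ the first two terms of \eqref{eq:three} vanish, so also $\|W\|_\infty\le\tau_0$.
Summing over $r$ in dyadic ranges,
\[
\|W\|_q^q\le6\tau_0^q+\sum_{J\ge0}6\cdot2^J(4\tau_J)^q\le12\cdot4^q\sum_{J\ge0}(2^{J/q}\tau_J)^q.
\]
Since $\beta+1/q=1/p$,
\[
2^{J/q}\tau_J=\sum_{k\ge J}2^{-(k-J)/q}\,2^{k/p}\lambda_k.
\]
This is the convolution of $(2^{k/p}\lambda_k)_k$ with a nonnegative sequence of sum $C_q$.
Young's inequality, the inequality $p<q$, and \eqref{eq:dyadic} give
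\[
\|(2^{J/q}\tau_J)_J\|_q\le C_q\|(2^{k/p}\lambda_k)_k\|_p\le2^{1/p}C_q\sum_{i=1}^3\|a^{(i)}\|_p\le4C_q(\|a\|_p+\|a'\|_p).
\]
As $12^{1/q}\le4$, this proves \eqref{eq:quasi}.
\end{proof}

\subsection{Main Proof}
\begin{proof}[Proof of Theorem~\ref{thm:factor}]
By \eqref{eq:quasi} and Lemma~\ref{lem:cited}(i), the expression
\[
\|(b,a)\|_\Omega=\|b-\Omega(a)\|_q+\|a\|_p
\]
is equivalent to a norm on $\ell_q(\Y)\times c_{00}(\X)$.
Let $X$ be the completion.
The subspace $Y=\ell_q(\Y)\times\{0\}$ is isomorphic to $\ell_q(\Y)$, and hence closed.
Since $\inf_b\|(b,a)\|_\Omega=\|a\|_p$, the quotient $X/Y$ is isomorphic to $\ell_p(\X)$.

It follows that $X$ is separable, and by Lemma~\ref{lem:cited}(ii) and (iii) we may give it an equivalent norm that is uniformly convex and uniformly smooth.
By Lemma~\ref{lem:type}, $X$ has type $p$.
Let $p',q'$ be the conjugate exponents.
The dual $X^*$ has the subspace $Y^\perp\cong\ell_{p'}(\X)$, of type $2$, with quotient $Y^*\cong\ell_{q'}(\Y)$, of type $q'<2$.
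So Lemma~\ref{lem:type} also shows that $X^*$ has type $q'$.

Let $e_x$ be the indicator of $x$, and define
\[
\Phi(x)=(0,e_x),\qquad\ip{(b,a)}{\Psi(y)}=(\K a)(y)-b(y).
\]
By \eqref{eq:few} with $m=1$ we have $\Omega(e_x)=0$, so $\|\Phi(x)\|_\Omega=1$.
By \eqref{eq:close},
\[
|\ip{(b,a)}{\Psi(y)}|\le\|\K a-\Omega(a)\|_\infty+\|\Omega(a)-b\|_\infty\le C_q\|(b,a)\|_\Omega.
\]
Thus the linear functionals $\Psi(y)$ extend to a bounded family in $X^*$, and $\ip{\Phi(x)}{\Psi(y)}=\K(x,y)$.

It remains to arrange the density conditions of Definition~\ref{def:rkbs}.
Let $E$ be the closed span of $\Phi(\X)$, and let $\F$ be the quotient of $E$ by the common null space of the functionals $\Psi(y)|_E$.
The feature maps descend to $\F$ and $\F^*$ with the same kernel and no larger norms.
The vectors $\Phi(x)$ have dense span in $\F$.
The functionals $\Psi(y)$ separate the points of the reflexive space $\F$, so they have dense span in $\F^*$.
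Uniform convexity, uniform smoothness and type pass to subspaces and quotients.
Hence $\F$ is uniformly convex, uniformly smooth and of type $p$, and $\F^*$ has type $q'$.
The last property implies that $\F$ has cotype $q$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:head} and~\ref{thm:john}}\label{app:lower}
\subsection{Preliminaries}
For a matrix $A$, write $\|A\|_\op$ for the operator norm and $\|A\|_F$ for the Frobenius norm.
The factorization norm $\gamma_2(A)$ is the infimum of $\max_i\|\vq_i\|_2\max_j\|\vk_j\|_2$ over all representations $A_{ij}=\vq_i\cdot\vk_j$.
If $A_{ij}=\ip{u_i}{\psi_j}$ is $N\times N$, with $u_i$ and $\psi_j$ in the unit balls of $\F$ and $\F^*$, then
\begin{equation}\label{eq:gammaD}
\gamma_2(A)\le D_N(\F).
\end{equation}
To see this, map the span of the $u_i$ to Euclidean space by an isomorphism $T$, and use the vectors $Tu_i$ and $\psi_j\circ T^{-1}$.

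We need two more published results.
The theorem of \citet{seginer} concerns matrices with independent, identically distributed, centered entries.
It bounds the expected operator norm by an absolute constant times the expected largest Euclidean norm of a row or column.
The theorem of \citet{warren} states that $m$ real polynomials of degree at most $2$ in $v\le m$ variables take at most $(8em/v)^v$ sign patterns without zeros.

\subsection{Sparse random sign matrices}
\begin{lemma}\label{lem:random}
Let $0<\beta<1$.
Put $t=1/(1-2\beta)$ if $\beta<1/2$, and let $t\ge2$ be arbitrary if $\beta\ge1/2$.
Put $\rho=N^{-1/t}$.
For $N\ge N_0(\beta)$ there is $M\in\{0,\pm1\}^{N\times N}$ with the following properties, where $c,C$ depend only on $\beta$.
\begin{enumerate}
\item[(i)] $\bn M\le K$, where $K=C$ if $\beta<1/2$ and $K=7t^{1-\beta}$ if $\beta\ge1/2$.
\item[(ii)] $\rho N^2/2\le\|M\|_F^2\le2\rho N^2$ and $\|M\|_\op\le C\sqrt{\rho N}$.
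\item[(iii)] If $A_{ij}>A_{ij'}$ whenever $M_{ij}>M_{ij'}$, then $\rank A\ge c\rho N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the entries independently, equal to $1$ and $-1$ with probability $\rho/2$ each and to $0$ otherwise.
In all cases $\rho N\ge N^{\min\{2\beta,1/2\}}$, so the limits below are uniform in $t$.

\emph{Property (i).}
It suffices to consider $m\le N$.
Let $S_m$ be the maximum of $\sum a_ib_jM_{ij}$ over $m$-sparse $a,b$ with entries in $[-1,1]$.
It is attained at vectors with exactly $m$ nonzero entries, all equal to $\pm1$.
With $L_m=\log(2eN/m)$, there are at most $e^{2mL_m}$ such pairs.
For each pair and each $u>0$,
\[
\E\exp\Big(u\sum a_ib_jM_{ij}\Big)=\big(1+\rho(\cosh u-1)\big)^{m^2}\le\exp\big(\rho m^2(\cosh u-1)\big).
\]
Apply Markov's inequality with the best $u$ for each $m$, and take a union bound.
Outside an event of probability at most $\sum_me^{-mL_m}\le\sum_{m\ge1}(2e)^{-m}<1/4$, we get
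\begin{equation}\label{eq:Sm}
\frac{S_m}m\le\frac{3L_m+\rho m(\cosh u-1)}u\qquad\text{for all }m\le N\text{ and }u>0.
\end{equation}
Put $\sigma=1+\log(1/\rho)$. Then $\rho=e^{1-\sigma}$ and $L_m\le\log(2eN)\le2t\sigma$.

Suppose $\beta\ge1/2$.
If $m\ge4t$, take $u=\sigma\sqrt{t/m}\le\sigma/2$.
Since $\cosh u-1\le u^2e^u/2$, \eqref{eq:Sm} gives
\[
S_m/m\le\Big(6+\frac e2\sigma e^{-\sigma/2}\Big)\sqrt{tm}\le7\sqrt{tm}.
\]
For $m<4t$ the same bound follows from $S_m/m\le m$.
Hence $S_m/m\le7\min\{m,\sqrt{tm}\}\le7t^{1-\beta}m^\beta$.

Suppose $\beta<1/2$, so that $t$ is a constant and $\rho=N^{2\beta-1}$.
If $m\le\rho^{-1/2}$, the choice $u=\sigma/2$ gives $S_m/m\le12t+4$.
If $m>\rho^{-1/2}$, then $N<m^{2t}$, so $L_m\le Cm^\beta$.
Take $u=\min\{1,L_mm^{-\beta}\}$, for which $\cosh u-1\le u^2$. Then
\[
S_m/m\le3\max\{L_m,m^\beta\}+\rho m^{1-\beta}L_m\le Cm^\beta+m^\beta(m/N)^{1-2\beta}\log(2eN/m).
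\]
The function $z^{1-2\beta}\log(2e/z)$ is bounded on $(0,1]$, so (i) follows.

\emph{Property (ii).}
The variable $\|M\|_F^2$ is binomial with mean $\rho N^2$, so its bounds hold with probability $1-o(1)$.
The number $Z_i$ of nonzero entries in a row or column satisfies $\E e^{Z_i}\le e^{2\rho N}$.
By Jensen's inequality, $\E\max_iZ_i\le\log(2N)+2\rho N\le C\rho N$.
Seginer's theorem and Markov's inequality now give the operator norm bound with probability at least $3/4$.

\emph{Property (iii).}
Let $r=\lfloor c_1\rho N\rfloor$ for a small absolute constant $c_1$.
The entries of a matrix of rank at most $r$ are quadratic polynomials in $2Nr$ variables.
By Warren's theorem, the number of sign patterns without zeros of such matrices is at most
\[
(4eN/r)^{2Nr}\le\exp\Big(2c_1\rho N^2\log\frac{4e}{c_1\rho}\Big)\le(2/\rho)^{\rho N^2/8}.
\]
Let $P$ be the pattern that is positive where $M_{ij}=1$ and negative elsewhere.
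With probability $1-o(1)$ it has at least $\rho N^2/4$ positive entries.
Any fixed pattern with that many positive entries has probability at most $(\rho/2)^{\rho N^2/4}$.
So with probability $1-o(1)$, no matrix of rank at most $r$ has pattern $P$.
If $A$ is as in (iii), subtracting a suitable constant from each row gives a matrix with pattern $P$.
Hence $\rank A+1>r$.

The total probability of failure is at most $1/2+o(1)$, so a suitable $M$ exists.
\end{proof}

\subsection{The space $\F_{p,q}$}
Enumerate all nonzero finite square matrices $M$ with entries in $\{0,\pm1\}$.
Form the block-diagonal kernel on a countable set whose blocks are the matrices $M/\bn M$.
Let $a,b$ be $m$-sparse with values in $[-1,1]$, and let $m_\nu$ be the larger of their support sizes in block $\nu$.
Then $\sum_\nu m_\nu\le2m$, so the bilinear sum is at most $\sum_\nu m_\nu^{1+\beta}\le4m^{1+\beta}$ in absolute value.

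Theorem~\ref{thm:factor} therefore applies to this kernel.
Let $\F=\F_{p,q}$ be the resulting feature space.
Rescale the feature maps to take values in the unit balls.
There is then a constant $C_0$ such that
\begin{equation}\label{eq:universal}
\ip{\Phi(x)}{\Psi(y)}=\frac{M_{xy}}{C_0\bn M}\quad\text{for $x,y$ in the block of $M$},
\end{equation}
and the pairing vanishes between different blocks.
Scaling down further, $M/(C_0K)$ has features in the unit balls for every $K\ge\bn M$.

\subsection{Main Proofs}
We may assume that $N$ and $n$ are large, since $d_\F(N,\eps)\ge1$ and $D_n(\F)\ge1$ and we may decrease $c$.

\begin{proof}[Proof of Theorem~\ref{thm:head}]
If $\beta\ge1/2$, choose $t=(14C_0\eps)^{-1/(1-\beta)}$, which is at least $2$ when $\eps_0$ is small.
In both cases, take $M$ and $K$ from Lemma~\ref{lem:random}, and put $\K=M/(C_0K)$ and $\eta=C_0K\eps$.
If $\beta\ge1/2$, then $\eta=1/2$.
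If $\beta<1/2$, then $K$ is a constant, and $\eta\le1/2$ when $\eps_0$ is small.

Suppose a head of dimension $d$ approximates $\K$ within $\eps$.
Multiplying its logits by $C_0K$ gives a matrix $A$ of rank at most $d$ with $|A_{ij}-M_{ij}|\le\eta$.
Then $A_{ij}M_{ij}\ge1/2$ wherever $M_{ij}\ne0$, and $\|A\|_F\le N(\eta+\sqrt{2\rho})$.
The trace norm of $A$ is at most $\sqrt d\,\|A\|_F$, so
\[
\frac{\rho N^2}4\le\sum_{i,j}A_{ij}M_{ij}\le\|M\|_\op\sqrt d\,\|A\|_F\le C\sqrt{\rho N}\,\sqrt d\,N(\eta+\sqrt{2\rho}).
\]
Hence $d\ge c\min\{N,\rho N/\eta^2\}$.
If $\beta<1/2$, then $\rho N=N^{2\beta}$, which proves (a).
If $\beta\ge1/2$, then $\rho N=N^{1-1/t}$, which proves (b).

Distinct values of $\K$ differ by at least $1/(C_0K)\ge2\eps$.
The logits of a head as in (c) therefore satisfy the hypothesis of Lemma~\ref{lem:random}(iii), and $d\ge c\rho N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:john}]
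Take $M$ from Lemma~\ref{lem:random}, choosing $t=\log N$ if $\beta\ge1/2$.
For any representation $M_{ij}=\vq_i\cdot\vk_j$,
\[
\|M\|_F^2=\sum_{i,j}M_{ij}\,\vq_i\cdot\vk_j\le\|M\|_\op\Big(\sum_i\|\vq_i\|_2^2\Big)^{1/2}\Big(\sum_j\|\vk_j\|_2^2\Big)^{1/2}.
\]
Thus $\gamma_2(M)\ge\|M\|_F^2/(N\|M\|_\op)\ge c\sqrt{\rho N}$.
By \eqref{eq:gammaD} and \eqref{eq:universal},
\[
D_N(\F)\ge c\sqrt{\rho N}/K.
\]
If $\beta<1/2$, the right side is of order $N^\beta$, and \eqref{eq:krt} completes (a).
If $\beta\ge1/2$, then $\rho=1/e$ and $K=7(\log N)^{1-\beta}$, which gives (b).

For (c), let $M_n$ be the matrix just used, with $N=2^n$ and $n\ge n_0$.
Let $I_n$ be the index set of the block of
\[
H_n=\begin{pmatrix}0&M_n\\M_n^{\mathsf T}&0\end{pmatrix},\qquad\text{for which }\bn{H_n}\le2\bn{M_n}\le14n.
\]
Put $\mu_n=n^{-2}/|I_n|$ and define
\[
Tu=\sum_{n\ge n_0}\mu_n\sum_{x\in I_n}\ip u{\Psi(x)}\,\Phi(x).
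\]
This operator is nuclear, because $\sum_n\mu_n|I_n|<\infty$.

Let $v$ be an eigenvector of $H_n/(C_0\bn{H_n})$ with eigenvalue $\lambda\ne0$, and put $u=\sum_{x\in I_n}v(x)\Phi(x)$.
By \eqref{eq:universal}, $\ip u{\Psi(y)}$ equals $\lambda v(y)$ on $I_n$ and vanishes elsewhere.
So $Tu=\mu_n\lambda u$, and linearly independent eigenvectors $v$ give linearly independent vectors $u$.
The eigenvalues of $H_n$ include the singular values $\sigma_i$ of $M_n$, and for $0<s<2$,
\[
\sum_i\sigma_i^s\ge\|M_n\|_F^2/\|M_n\|_\op^{2-s}\ge c\,2^{n(1+s/2)}.
\]
The $s$th powers of the corresponding eigenvalues of $T$ thus sum to at least $c\,n^{-3s}2^{n(1-s/2)}$.
This is unbounded in $n$, which proves (c).
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Let $M_{ij}=\ip{u_i}{\psi_j}$ be $N\times N$, with features in the unit balls.
We use the lemma of \citet{jl} in its inner-product form:
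\begin{equation}\label{eq:jl}
\text{if }\gamma_2(A)\le B,\text{ then $A$ is entrywise within $\eps$ of a matrix of rank at most }C(1+B^2/\eps^2)\log N.
\end{equation}

\begin{proof}[Proof of (a)]
Choose $B$ with $2\Delta_\F(1/B)\le\eps/2$.
By \eqref{eq:jl}, it suffices to show that $M$ is entrywise within $\eps/2$ of a matrix $A$ with $\gamma_2(A)\le B$.
If it is not, a separating hyperplane gives a matrix $w$ with $\sum|w_{ij}|=1$ and
\[
\sum w_{ij}M_{ij}>B\gamma_2^*(w)+\eps/2,
\]
where $\gamma_2^*$ is the dual norm.
The left side is at most $1$, so $\gamma_2^*(w)<1/B$.
By \citet[Proposition~1.2]{pisier2010}, $w_{ij}=\lambda_iG_{ij}\mu_j$ with $\|\lambda\|_2,\|\mu\|_2\le1$ and $\|G\|_\op\le1/B$.

Put $f_i=(\lambda_i^2+\sum_j|w_{ij}|)^{1/2}$, $g_j=(\mu_j^2+\sum_i|w_{ij}|)^{1/2}$ and $T_{ji}=w_{ij}/(f_ig_j)$, with $0/0=0$.
Then $\|T\|_\op\le1/B$, and the Cauchy--Schwarz inequality gives $\|(|T_{ji}|)\|_\op\le1$.
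Therefore
\[
\sum w_{ij}M_{ij}=\sum_j\Big\langle\sum_iT_{ji}f_iu_i,\ g_j\psi_j\Big\rangle\le\Delta_\F(1/B)\|f\|_2\|g\|_2\le2\Delta_\F(1/B)\le\eps/2,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Combine \eqref{eq:krt}, \eqref{eq:gammaD} and \eqref{eq:jl}.
\end{proof}

\begin{proof}[Proof of (c)]
By \citet{pisier75}, $\F$ has an equivalent norm such that, for some $r\ge2$,
\begin{equation}\label{eq:power}
\Big\|\frac{u+v}2\Big\|^r+c\|u-v\|^r\le\frac{\|u\|^r+\|v\|^r}2.
\end{equation}
Renorming changes $\eps$ only by a constant factor, so we may assume \eqref{eq:power}.

We first bound a packing number by a mistake-bound encoding, as in \citet{tzhang}.
Fix $m$ functionals $\phi_1,\dots,\phi_m$ of norm at most one.
Given $u$ in the unit ball, start with $v_0=0$ and no constraints.
If $|\phi_j(v_k-u)|>\eps/2$ for some $j$, choose $z\in(\eps/4)\mathbb Z$ within $\eps/8$ of $\phi_j(u)$ and add the constraint $|\phi_j(v)-z|\le\eps/8$.
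Let $v_{k+1}$ be the unique point of least norm that satisfies all constraints so far.

Since $u$ is always feasible, $\|v_k\|\le1$.
Also $\|v_{k+1}-v_k\|\ge\eps/4$, and the midpoint of $v_k$ and $v_{k+1}$ satisfies the constraints that define $v_k$.
By \eqref{eq:power}, $\|v_{k+1}\|^r\ge\|v_k\|^r+2c(\eps/4)^r$.
The process therefore stops within $R=\lceil C\eps^{-r}\rceil$ steps.
Its final point is determined by the list of pairs $(j,z)$, and there are at most $(12m/\eps)^R$ such lists.
Two vectors with the same list differ by at most $\eps$ on every $\phi_j$.

Now put $m=\lfloor\eps N^{1/(2R)}/12\rfloor$.
If $m=0$, then $N\le12\eps^{-1}N^{1-1/(2R)}$ and the bound $d_\F\le N$ suffices.
Otherwise put $\eta=2(\log N)/m$.
Call two rows of $M$ \emph{far} if they differ by more than $\eps$ in more than $\eta N$ columns, and let $P$ be a maximal set of pairwise far rows.
A sample of $m$ independent uniform columns misses all such columns for a given far pair with probability at most $e^{-\eta m}=N^{-2}$.
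So some $m$ columns distinguish every pair in $P$, and the encoding gives $|P|\le(12m/\eps)^R\le\sqrt N$.

Replace each row of $M$ by a row of $P$ that is not far from it.
This gives $M=M_1+M_2+M_3$, where $\rank M_1\le\sqrt N$ and the entries of $M_2$ are at most $\eps$ in absolute value.
Each row of $M_3$ has at most $\eta N$ nonzero entries, all at most $2$ in absolute value, so $\gamma_2(M_3)\le2\sqrt{\eta N}$.
By \eqref{eq:jl},
\[
d_\F(N,2\eps)\le\sqrt N+C(1+\eta N/\eps^2)\log N\le C\eps^{-3}N^{1-1/(2R)}\log^2N.
\]
Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\end{document}
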